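\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,tabularx,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\fN}{\mathfrak N}
\newcommand{\fD}{\mathfrak D}
\newcommand{\es}{\varepsilon_{\rm stat}}

\title{Global Convergence of Factorized Gradient Descent for\\
Overparameterized Matrix Completion with\\
Balancing and Leverage Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

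\begin{document}
\maketitle

\begin{abstract}
We study the completion of a rank-$r$ matrix $X^\star\in\R^{d_1\times d_2}$ by a product $LR^\top$ of any width $k\ge r$. If $k>r$ and one entry is missing, the balanced least-squares objective has wrong global minimizers arbitrarily close to the target, and row-norm penalties do not remove them. We add a homogeneous penalty on ridge leverage scores. Its threshold $\theta$ must exceed the leverage scores of $X^\star$ by a constant factor. Let $D=d_1+d_2$, and let the entries be observed independently with probability $p\gtrsim\theta^2D+\theta\log D$. We prove that, with high probability, every second-order critical point satisfies
\[
 \|LR^\top-X^\star\|_F\lesssim\sqrt{\min\{k,\theta D\}}\;\|W\|_2,
\]
where $W$ is the observed noise divided by $p$. For a nearly square $\mu$-incoherent target and $\theta\asymp\mu r/D$, this requires $O((\mu^2r^2+\mu r\log D)D)$ entries, whatever the width and the condition number. Gradient descent with a small constant step size converges to such a point from almost every initialization. Without noise, recovery is exact, and the eventual rate is $O(1/t)$, or geometric if $k=r$. With additional negative-curvature steps, polynomially many steps suffice from every initialization.
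\end{abstract}

\section{Introduction}

Matrix completion asks for a rank-$r$ matrix $X^\star\in\R^{d_1\times d_2}$ given the entries
\begin{equation}
 y_{ij}=X^\star_{ij}+\epsilon_{ij},\qquad (i,j)\in\Omega,
 \label{eq:model}
\end{equation}
on a random set $\Omega$ of density $p$ \cite{candesrecht}. Large instances are usually solved by running a gradient method on factors $L\in\R^{d_1\times k}$ and $R\in\R^{d_2\times k}$. The main theoretical support for this practice is that a suitably regularized objective has no spurious local minima \cite{ge2016,ge2017,chenli}. These exact-recovery theorems have two restrictions. The width $k$ must equal the unknown rank, and the sample size grows polynomially with the condition number $\kappa$ of $X^\star$.

For dense sub-Gaussian measurements, an overspecified width mainly costs speed. Chen, Zhang and Zhang \cite{czz} showed that gradient descent with the balancing regularizer $\frac18\|L^\top L-R^\top R\|_F^2$ converges locally at rate $1/t$. They traced this rate to a null block of the lifted factor, which is restored only by a quartic term of the loss.

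For sampled entries, that quartic term can vanish. If $(i,j)\notin\Omega$, then $X^\star+\tau e_ie_j^\top$ has rank at most $r+1$ and fits noiseless data exactly. So for $k>r$ the target is not even locally identifiable. The usual penalties on large rows do not help, because they vanish near the target. In this paper we give a penalty that supplies the missing quartic term, and we show that it removes both restrictions.

\subsection{The regularized model}

Put $D=d_1+d_2$ and $Z=[L^\top,R^\top]^\top$, with rows $z_1,\dots,z_D\in\R^k$. The ridge leverage scores of $Z$ are
\[
 \ell_i(s)=z_i^\top(Z^\top Z+sI)^{-1}z_i,\qquad s>0.
\]
For a threshold $\theta>0$ we minimize
\begin{align}
 \Phi(Z)&=\frac1{2p}\sum_{(i,j)\in\Omega}\bigl((LR^\top)_{ij}-y_{ij}\bigr)^2
 +\frac18\|L^\top L-R^\top R\|_F^2+\cR(Z),\label{eq:objective}\\
 \cR(Z)&=50\,\theta\sum_{i=1}^D\int_0^\infty s\,\chi\bigl(\ell_i(s)/\theta\bigr)\,ds.\label{eq:penalty}
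\end{align}
Here $\chi$ is a fixed smooth step from $0$ to $1$ on $[1,2]$. The penalty is homogeneous of degree four, and it vanishes exactly when all leverage scores of $Z$ are at most $\theta$. A spiky column is therefore penalized however small it is, and no singular value of $X^\star$ needs to be known. We ask:
\begin{quote}
Can factorized gradient descent complete a matrix exactly from a generic starting point, when the width is overspecified and the target is arbitrarily ill-conditioned?
\end{quote}

\subsection{Results and technical contributions}

Assume that $\theta$ exceeds the leverage scores of $X^\star$ by a large constant factor, and that $p\gtrsim\theta^2D+\theta\log D$. Let $m=\min\{k,\theta D\}$, and let $W$ be the observed noise divided by $p$. The first two statements below hold with high probability.

\begin{enumerate}
\item \textbf{A global error bound.} For every $k\ge r$ and every $Z$,
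\[
 \|LR^\top-X^\star\|_F\lesssim m^{1/6}\|\nabla\Phi(Z)\|_F^{2/3}
 +\sqrt r\,\bigl(-\lambda_{\min}(\nabla^2\Phi(Z))\bigr)_++\sqrt m\,\|W\|_2.
\]
Neither this bound nor the sample size involves a singular value of $X^\star$.

\item \textbf{Global convergence.} Gradient descent with a small constant step size reaches error $O(\sqrt m\|W\|_2)$ in the limit, from almost every initialization. For small noise, the eventual rate is $O(1/t)$, and it is geometric if $k=r$. We do not bound the time that plain gradient descent spends near saddle points. With negative-curvature steps, the total number of steps is polynomial.

\item \textbf{One estimate for all scales.} We test the gradient against the component of $Z$ outside the signal space. Along this direction the penalty dominates the sampling error at every scale at once. What remains is a perturbation of a fully observed $r\times r$ problem.
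\end{enumerate}

\subsection{Related work}

Nuclear-norm minimization completes a square $\mu$-incoherent matrix from $O(\mu rD\log^2D)$ entries, without knowledge of $r$ or dependence on $\kappa$ \cite{candesrecht,chen2015}. Some multistage nonconvex algorithms also avoid a polynomial dependence on $\kappa$ \cite{hardt,jain}. Recently, Cai, Lu and You \cite{cai} obtained a nearly optimal sample size for Riemannian gradient descent on rank-$r$ matrices with a dedicated initialization. Our dependence on $\mu r$ is worse than in \cite{chen2015,cai}. Our subject is different: a fixed factorized objective and an arbitrary starting point.

For $k=r$, gradient methods with spectral initialization were analyzed in \cite{kmo,sunluo,zheng}. Ge, Lee and Ma \cite{ge2016} proved the absence of spurious local minima, and Ge, Jin and Zheng \cite{ge2017} treated asymmetric targets. The best sample size we know for such a result is due to Chen and Li \cite{chenli}. Their theory also allows a misspecified rank, but for $k>r$ it leaves a nonzero error. Ma and Fattahi \cite{mafattahi} showed that overparameterized gradient descent from a small initialization approximates a positive semidefinite (PSD) target, with an error set by the initialization scale. Table~\ref{tab:comparison} compares these results with ours.

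Under restricted isometry, overparameterized landscapes are sharply understood \cite{zhang,mcrae}, and local $1/t$ rates are known \cite{zhuo,czz}. Entrywise sampling does not satisfy restricted isometry.

Several of our tools are borrowed. The exact lifting is from \cite{czz}. The direction of negative curvature in the signal block is from \cite{ge2017}. The spectral inequality \eqref{eq:spectral} is from \cite{bhojanapalli,chenli}. Ridge leverage scores come from randomized linear algebra \cite{alaoui}, and OptSpace \cite{kmo} already penalizes the ordinary leverage scores of rank-$r$ factors. To our knowledge, the penalty \eqref{eq:penalty} and its analysis are new.

\begin{table}[t]
\centering\small
\caption{Factorized methods for noiseless completion with $d_1\asymp d_2$. The objectives differ between rows. The last row takes $\theta\asymp\mu r/D$.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.15}
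\begin{tabularx}{\textwidth}{@{}llXl@{}}
\toprule
Reference & Width & Guarantee & Entries divided by $D$\\
\midrule
Zheng--Lafferty \cite{zheng} & $k=r$ & Exact, spectral start & $\mu r^2\kappa^2\max\{\mu,\log D\}$\\
Ge et al.\ \cite{ge2017} & $k=r$ & Exact, all local minima & $\mu^4r^6\kappa^6\log D$\\
Chen--Li \cite{chenli}, PSD & $k=r$ & Exact, all local minima & $\mu^2r^2\kappa^2+\mu r\kappa\log D$\\
Ma--Fattahi \cite{mafattahi}, PSD & $k>r$ & Approximate, small start & $\operatorname{poly}(\mu,r,\kappa)$, up to logs\\
This paper & $k\ge r$ & Exact, all local minima & $\mu^2r^2+\mu r\log D$\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Organization}
The results are stated in Section~\ref{sec:main}. Section~\ref{sec:geometry} studies the lifting and the penalty, and Section~\ref{sec:empirical} controls the sampling error. The theorems are proved in Section~\ref{sec:proof}. Section~\ref{sec:conclusion} lists what remains open, and the appendix contains the smoothness bounds.

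\subsection{Notation}
We write $|x|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Rows of matrices are treated as column vectors. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. A second-order critical point has zero gradient and a PSD Hessian. Once a direction $V$ is specified, dots denote derivatives along $Z+tV$ at $t=0$.

\subsection{Ridge leverage scores}
Let $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$, and $\chi'(1+x)=140x^3(1-x)^3$ for $x\in[0,1]$. Then $\chi\in C^3$ and $0\le\chi'\le3$. Put
\[
 M=ZZ^\top,\qquad G=Z^\top Z,\qquad K_s=(M+sI)^{-1}.
\]
Then
\begin{equation}
 \ell_i(s)=[MK_s]_{ii}=1-s[K_s]_{ii}\le|z_i|^2/s,
 \label{eq:ridge}
\end{equation}
and $\ell_i$ is nonincreasing. Appendix~\ref{app:smooth} shows that $\cR$ is $C^3$, including at rank-deficient $Z$, and that it may be differentiated under the integral sign. Evaluating it takes one thin singular value decomposition and one-dimensional integrals of piecewise rational functions.

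\section{Model and main results}
\label{sec:main}

\subsection{Observation model}

Let $X^\star=P\Sigma Q^\top$ be a compact singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Let $\theta_\star$ be the largest squared row norm of $P$ and $Q$. A $\mu$-incoherent target has $\theta_\star\le\mu r/\min\{d_1,d_2\}$, and always $r\le\theta_\star D$.

Each pair $(i,j)$ belongs to $\Omega$ independently with probability $p$. The noise in \eqref{eq:model} is arbitrary and may depend on $\Omega$. Define
\[
 W_{ij}=p^{-1}\epsilon_{ij}\mathbf 1_{(i,j)\in\Omega},\qquad
 m=\min\{k,\theta D\},\qquad \es=\sqrt m\,\|W\|_2.
\]
Let $Z^\star$ be obtained by stacking $P\Sigma^{1/2}$ on $Q\Sigma^{1/2}$ and adding $k-r$ zero columns. Put $\Psi(Z)=\Phi(Z)-\Phi(Z^\star)$. Gradient descent is the iteration
\begin{equation}
 Z_{t+1}=Z_t-\eta\nabla\Phi(Z_t).
 \label{eq:gd}
\end{equation}

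\subsection{Main results}

\begin{theorem}[Completion with $k\ge r$]
\label{thm:landscape}
There are absolute constants $C_0,C\ge1$ with the following property. Suppose that
\begin{equation}
 \theta\ge C_0\theta_\star,\qquad p\ge C_0(\theta^2D+\theta\log D).
 \label{eq:samples}
\end{equation}
Then there is an event of probability at least $1-D^{-10}$ on which, for all $k\ge r$, all noise values and all $Z\in\R^{D\times k}$,
\begin{equation}
 \|LR^\top-X^\star\|_F\le C\Bigl\{m^{1/6}\|\nabla\Phi(Z)\|_F^{2/3}
 +\sqrt r\,\bigl(-\lambda_{\min}(\nabla^2\Phi(Z))\bigr)_++\es\Bigr\}.
 \label{eq:errorbound}
\end{equation}
In particular, without noise every second-order critical point satisfies $LR^\top=X^\star$.
\end{theorem}

For the algorithmic statements, fix any $\Xi\ge\sigma_1+\es$ and let $\mathcal S=\{Z:\Psi(Z)<\Xi^2\}$. Every bounded set of initializations lies in $\mathcal S$ once $\Xi$ is large enough.

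\begin{theorem}[Gradient descent]
\label{thm:gd}
There is an absolute constant $c_0>0$ such that the following hold under \eqref{eq:samples}, on the event of Theorem~\ref{thm:landscape}, for $k\ge r$ and $0<\eta\le c_0/(D\Xi)$.
\begin{enumerate}[label=(\roman*)]
\item For Lebesgue-almost every $Z_0\in\mathcal S$, the iterates \eqref{eq:gd} converge, and their limit satisfies $\|L_\infty R_\infty^\top-X^\star\|_F\le C\es$.
\item Suppose that $\es\le c_0\sigma_r$. For almost every $Z_0\in\mathcal S$ there is a time $t_0$ with $\Psi(Z_{t_0})\le c_0\sigma_r^2$. After any such time, for all $t\ge0$,
\begin{equation}
 \|L_{t_0+t}R_{t_0+t}^\top-X^\star\|_F
 \le C\max\left\{\frac1{\eta t/\sqrt m+1/\sigma_r},\ \es\right\}.
 \label{eq:rate}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:matched}
If $k=r$ in Theorem~\ref{thm:gd}(ii), the right side of \eqref{eq:rate} can be replaced by $C\max\{\sigma_r(1-c\eta\sigma_r)^t,\es\}$.
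\end{corollary}

\begin{corollary}
\label{cor:poly}
Assume \eqref{eq:samples} and the event of Theorem~\ref{thm:landscape}, and let $k\ge r$ and $0<\zeta\le\Xi$. From every $Z_0\in\mathcal S$, gradient steps together with steps along a least Hessian eigenvector reach a point with $\|LR^\top-X^\star\|_F\le C(\zeta+\es)$ in at most $CD^{10}(\Xi/\zeta)^3$ steps.
\end{corollary}

\begin{remark}
The sample size does not depend on $k$, but choosing $\theta$ requires an upper bound on $\mu r$. If $d_1\asymp d_2$ and one knows only $\mu$ and that $r\le k$, then $\theta\asymp\mu k/D$ is admissible, and $O((\mu^2k^2+\mu k\log D)D)$ entries suffice. For independent $\mathcal N(0,\sigma^2)$ noise, $\|W\|_2\lesssim\sigma\sqrt{D/p}$ with high probability \cite{bandeira}, so $\es\lesssim\sigma\sqrt{mD/p}$. We have not optimized the constants or the exponent in Corollary~\ref{cor:poly}.
\end{remark}

\section{Lifted geometry and the leverage penalty}
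\label{sec:geometry}

This section is deterministic. We assume throughout that $\theta\ge14400\,\theta_\star$.

\subsection{Exact symmetric lifting}

Set
\[
 U=\frac1{\sqrt2}\begin{bmatrix}P\\Q\end{bmatrix},\quad
 U_-=\frac1{\sqrt2}\begin{bmatrix}P\\-Q\end{bmatrix},\quad
 \Lambda=2\Sigma,\quad M_+=U\Lambda U^\top,\quad M_-=U_-\Lambda U_-^\top.
\]
Then $M_+=Z^\star Z^{\star\top}$ and $M_-U=0$, and the rows $u_i$ of $U$ satisfy $|u_i|^2\le\theta_\star$. The upper right block of $\cE=M-M_+$ is $LR^\top-X^\star$.

The dilation of a rectangular matrix $X$ is $\left[\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right]$. Let $\widetilde W$ be the dilation of $W$, and let $h$ be the dilation of $(p^{-1}\mathbf 1_{(i,j)\in\Omega}-1)_{ij}$. For $D\times D$ matrices define
\[
 \cH(E,E')=\sum_{i,j}h_{ij}E_{ij}E'_{ij}.
\]
Note that $1+h_{ij}\ge0$ and $\cH(E^\top,E'^\top)=\cH(E,E')$.

\begin{lemma}
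\label{lem:lift}
For every $Z$,
\begin{equation}
 \Psi(Z)=\frac18\|\cE\|_F^2+\frac14\ip{M_-}{M}
 +\frac14\cH(\cE,\cE)-\frac12\ip{\widetilde W}{\cE}+\cR(Z).
 \label{eq:lift}
\end{equation}
\end{lemma}

\begin{proof}
As in \cite{czz}, we use the identities
\begin{gather*}
 \|M\|_F^2=\|L^\top L-R^\top R\|_F^2+4\|LR^\top\|_F^2,\\
 \ip{M}{M_+-M_-}=4\ip{LR^\top}{X^\star},\qquad\|M_+\|_F^2=4\|X^\star\|_F^2.
\end{gather*}
They show that the first two terms of \eqref{eq:lift} sum to $\frac12\|LR^\top-X^\star\|_F^2+\frac18\|L^\top L-R^\top R\|_F^2$. Expanding the squares in \eqref{eq:objective} gives the next two terms. At $Z^\star$ we have $\ell_i(s)\le|u_i|^2\le\theta$, so $\cR(Z^\star)=0$.
\end{proof}

\subsection{Spectral coordinates and row estimates}

Write $Z=US+T$, where $S=U^\top Z$ and $T=(I-UU^\top)Z$. Thus $T$ combines the negative and null blocks of \cite{czz}. Denote its rows by $x_i$. Put
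\[
 A=SS^\top-\Lambda,\qquad B=TS^\top,\qquad
 \cT(F)=UF^\top+FU^\top\quad(F\in\R^{D\times r}).
\]
Then $UAU^\top=\cT(UA/2)$, and we have the orthogonal decomposition
\begin{equation}
 \cE=UAU^\top+\cT(B)+TT^\top.
 \label{eq:blocks}
\end{equation}
To each row we attach the two ridge values at which its score crosses the ends of the step:
\[
 \alpha_i=\inf\{s>0:\ell_i(s)\le\theta\},\qquad
 \beta_i=\inf\{s>0:\ell_i(s)\le2\theta\}.
\]
Our error measures are
\begin{equation}
\begin{gathered}
 a=\|A\|_F,\qquad q^2=\|TZ^\top\|_F^2=\|B\|_F^2+\|TT^\top\|_F^2,\qquad
 v^2=\theta\sum_i\beta_i^2,\\
 \fN^2=q^2+v^2+\ip{M_-}{M},\qquad\fD=a+\fN.
\end{gathered}
\label{eq:measures}
\end{equation}
By \eqref{eq:blocks}, $a^2+q^2\le\|\cE\|_F^2\le a^2+2q^2$. In particular,
\begin{equation}
 \|LR^\top-X^\star\|_F\le\|\cE\|_F\le2\fD.
 \label{eq:product}
\end{equation}

\begin{lemma}
\label{lem:rows}
For every $Z$,
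\begin{gather}
 \sum_i|x_i|^4\le9\theta\fN^2,\qquad
 \theta\sum_i\alpha_i^2\le36\fN^2,\qquad
 \|T\|_F^2\le3\sqrt m\,\fN,\label{eq:rows}\\
 25v^2\le\cR(Z)\le900\fN^2.\label{eq:penvalue}
\end{gather}
Moreover, $T=YG^{1/2}+T_1$, where the rows of $Y$ have squared norm at most $3\theta$, the $i$-th row of $T_1$ has norm at most $|x_i|$, and $\|TT_1^\top\|_F^2\le3v^2$.
\end{lemma}

\begin{proof}
Let $|x|_s^2=x^\top(G+sI)^{-1}x$, so that $|z_i|_s^2=\ell_i(s)$. Since $z_i-x_i=Z^\top Uu_i$ and $Z(G+sI)^{-1}Z^\top\preceq I$,
\[
 |z_i-x_i|_s\le|u_i|\le\sqrt\theta/4\qquad\text{for all }s>0.
\]
For $0<s<\alpha_i$ this gives $|x_i|^2\ge s|x_i|_s^2\ge9\theta s/16$. Hence $\theta\alpha_i\le2|x_i|^2$. For $s>\beta_i$ it gives $|x_i|_s^2\le3\theta$. By Cauchy--Schwarz, for these $s$,
\[
 |x_i|^4\le|x_i|_s^2\bigl(|Zx_i|^2+s|x_i|^2\bigr)
 \le3\theta|Zx_i|^2+\tfrac12|x_i|^4+\tfrac92\theta^2s^2.
\]
Letting $s\downarrow\beta_i$ yields $|x_i|^4\le6\theta|Zx_i|^2+9\theta^2\beta_i^2$. As $\sum_i|Zx_i|^2=q^2$, the first two bounds in \eqref{eq:rows} follow. The third holds because $\|T\|_F^2$ is at most both $\sqrt k\|TT^\top\|_F$ and $(D\sum_i|x_i|^4)^{1/2}$. The $i$-th integral in \eqref{eq:penalty} lies between $\beta_i^2/2$ and $\alpha_i^2/2$, which gives \eqref{eq:penvalue}.

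If $\beta_i>0$, let the $i$-th rows of $Y$ and $T_1$ be
\[
 y_i=G^{1/2}(G+\beta_iI)^{-1}x_i,\qquad x_i'=\beta_i(G+\beta_iI)^{-1}x_i.
\]
Then $x_i=G^{1/2}y_i+x_i'$ and $|x_i'|\le|x_i|$. Also $|y_i|^2\le|x_i|_{\beta_i}^2\le3\theta$ and $|Tx_i'|\le|Zx_i'|=\beta_i|y_i|$. If $\beta_i=0$, take $x_i'=0$ and $y_i=(G^{1/2})^\dagger x_i$. Since $x_i$ lies in the range of $G$, we have $x_i=G^{1/2}y_i$ and $|y_i|^2=\lim_{s\downarrow0}|x_i|_s^2\le3\theta$. Summing $|Tx_i'|^2\le3\theta\beta_i^2$ completes the proof.
\end{proof}

\subsection{Blockwise derivatives of the penalty}

Up to a small error, the penalty pushes $T$ toward zero. Its effect on the signal block is small whenever $\fN$ is small.

\begin{lemma}
\label{lem:penalty}
For every $Z$,
\begin{equation}
 \ip{\nabla\cR}{T}\ge100v^2-\tfrac18\fN^2.
 \label{eq:penT}
\end{equation}
For every direction $V=U\Delta$ with $\Delta\in\R^{r\times k}$,
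\begin{equation}
 |\ip{\nabla\cR}{V}|\le C\fN^{3/2}\|\Delta\Delta^\top\|_F^{1/2},\qquad
 \nabla^2\cR[V,V]\le C\fN\|\Delta\Delta^\top\|_F.
 \label{eq:penV}
\end{equation}
\end{lemma}

\begin{proof}
Along the direction $T$ we have $\dot z_i=x_i$ and $\dot G=2T^\top T$. Put $w=(G+sI)^{-1}z_i$. Then $\partial_s\ell_i=-|w|^2$, and
\[
 w^\top x_i=\ell_i-u_i^\top Sw,\qquad|Tw|^2=\ell_i-s|w|^2-|Sw|^2.
\]
Therefore
\[
 \dot\ell_i=2w^\top x_i-2|Tw|^2
 =2s|w|^2+2|Sw|^2-2u_i^\top Sw
 \ge-2s\,\partial_s\ell_i-\theta_\star/2.
\]
Multiply by $s\chi'(\ell_i/\theta)/\theta\ge0$, which vanishes for $s>\alpha_i$, and integrate by parts:
\[
 \int_0^\infty\frac s\theta\chi'(\ell_i/\theta)\dot\ell_i\,ds
 \ge4\int_0^\infty s\chi(\ell_i/\theta)\,ds-\frac{3\theta_\star}{4\theta}\alpha_i^2
 \ge2\beta_i^2-\frac{\theta_\star}{\theta}\alpha_i^2.
\]
Summing and using \eqref{eq:rows} gives $\ip{\nabla\cR}{T}\ge100v^2-1800(\theta_\star/\theta)\fN^2$. This proves \eqref{eq:penT}.

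Along an arbitrary direction $V$ we have $\dot M=VZ^\top+ZV^\top$ and $\ddot M=2VV^\top$. Put $\nu_i(s)=|sV^\top K_se_i|^2$. Differentiating \eqref{eq:ridge} gives
\begin{equation}
 \dot\ell_i=2\ip{sV^\top K_se_i}{Z^\top K_se_i},\qquad
 s\ddot\ell_i=2\nu_i-2s^2[K_s\dot MK_s\dot MK_s]_{ii}.
 \label{eq:ellder}
\end{equation}
Since $|Z^\top K_se_i|^2\le\ell_i/s$, we get $s\dot\ell_i^2\le4\ell_i\nu_i$ and $s\ddot\ell_i\le2\nu_i$. Only the indices in $I_s=\{i:\theta<\ell_i(s)<2\theta\}$ contribute to the derivatives of $\cR$, and $i\in I_s$ implies $s\le\alpha_i$. Let $\mathcal J=\int_0^\infty\sum_{i\in I_s}\nu_i(s)\,ds$. Using $\chi'\ge0$, Cauchy--Schwarz and \eqref{eq:rows},
\begin{align*}
 \nabla^2\cR[V,V]&=50\int_0^\infty\sum_{i\in I_s}s\bigl(\chi''\dot\ell_i^2/\theta+\chi'\ddot\ell_i\bigr)ds\le C\mathcal J,\\
 |\ip{\nabla\cR}{V}|&\le C\int_0^\infty\sum_{i\in I_s}\sqrt{\theta s\nu_i}\,ds
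 \le C\Bigl(\theta\sum_i\alpha_i^2\Bigr)^{1/2}\mathcal J^{1/2}\le C\fN\mathcal J^{1/2}.
\end{align*}
For $V=U\Delta$ we have $\mathcal J=\ip{\Gamma}{\Delta\Delta^\top}$, where
\[
 \Gamma=\int_0^\infty\Gamma_s\,ds,\qquad
 \Gamma_s=\sum_{i\in I_s}(sU^\top K_se_i)(sU^\top K_se_i)^\top.
\]
As $\|sK_s\|_2\le1$, we have $0\preceq\Gamma_s\preceq I$. Also $sU^\top K_se_i=u_i-U^\top MK_se_i$ and $|MK_se_i|^2\le\ell_i(s)$, so $\tr\Gamma_s\le6\theta|I_s|$. Consequently
\[
 \|\Gamma\|_F^2=2\int_0^\infty\!\!\int_0^s\ip{\Gamma_s}{\Gamma_{s'}}\,ds'\,ds
 \le2\int_0^\infty s\tr\Gamma_s\,ds\le6\theta\sum_i\alpha_i^2\le216\fN^2.
\]
Thus $\mathcal J\le C\fN\|\Delta\Delta^\top\|_F$, which proves \eqref{eq:penV}.
\end{proof}

\subsection{Failure without the leverage penalty}

The next observation covers the balancing regularizer alone. It also covers row-norm penalties whose threshold exceeds the row norms of $Z^\star$.

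\begin{proposition}
\label{prop:failure}
Suppose that $k>r$, that there is no noise, and that some entry is unobserved. Replace $\cR$ by any nonnegative penalty that vanishes near $Z^\star$. For every sufficiently small step size, every neighborhood of $Z^\star$ contains a nonempty open set of initializations from which gradient descent converges to a global minimizer with $LR^\top\ne X^\star$.
\end{proposition}

\begin{proof}
Take $(i,j)\notin\Omega$, and let $Z_\tau$ be a balanced factorization of $X_\tau=X^\star+\tau e_ie_j^\top$ of width $k$. The matrix $Z_\tau Z_\tau^\top$ is twice the positive part of the dilation of $X_\tau$, so it tends to $M_+$ as $\tau\to0$. After right multiplication by orthogonal matrices, $Z_\tau\to Z^\star$. For small $\tau\ne0$, the objective vanishes at $Z_\tau$ and is a polynomial nearby. By the {\L}ojasiewicz inequality, gradient descent started close enough to $Z_\tau$ stays in any prescribed ball around it and converges to a global minimizer \cite[Theorem~2.12]{attouch}. Choose a closed ball on which $LR^\top\ne X^\star$.
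\end{proof}

\section{Empirical perturbations and the master inequalities}
\label{sec:empirical}

Let $\delta\in(0,1)$ be a small absolute constant, to be fixed in Section~\ref{sec:proof}. The constants $C,c$ in this section do not depend on $\delta$.

\subsection{Uniform control of the sampling error}

\begin{lemma}
\label{lem:event}
If \eqref{eq:samples} holds with $C_0$ large enough in terms of $\delta$, then with probability at least $1-D^{-10}$,
\begin{equation}
 \theta\|h\|_2\le\delta^2,\qquad
 \max_j\Bigl\|\sum_ih_{ij}u_iu_i^\top\Bigr\|_2\le\delta.
 \label{eq:event}
\end{equation}
\end{lemma}

\begin{proof}
The matrix $ph$ is the centered adjacency matrix of a graph on $D$ vertices with independent edges of probability at most $p$. Since $\theta D\ge1$, we have $pD\ge\log D$. Hence $\|ph\|_2\le C\sqrt{pD}$ with probability at least $1-D^{-11}$ \cite[Theorem~5.2]{lei}. With $p\ge C_0\theta^2D$ this gives the first bound.

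For fixed $j$, the matrices $h_{ij}u_iu_i^\top$ are independent and centered. Their norms, and the norm of the sum of their variances, are at most $\theta/p$. By the matrix Bernstein inequality \cite{tropp} and a union bound, the second bound fails with probability at most $2rD\exp(-c\delta^2p/\theta)\le D^{-11}$.
\end{proof}

From now on we assume \eqref{eq:event}. No further probability is used.

\begin{lemma}
\label{lem:sampling}
For every $Z$ and all $F,F'\in\R^{D\times r}$,
\begin{align}
 |\cH(\cT(F),\cT(F'))|&\le4\delta\|F\|_F\|F'\|_F,\label{eq:H1}\\
 |\cH(TT^\top,TT^\top)|&\le9\delta\fN^2,\label{eq:H2}\\
 |\cH(UAU^\top,TT^\top)|&\le3\delta a\fN,\label{eq:H3}\\
 |\cH(\cT(F),TT^\top)|&\le(6v+14\delta\fN)\|F\|_F.\label{eq:H4}
\end{align}
Moreover,
\begin{equation}
 |\ip{\widetilde W}{\cT(F)}|\le2\es\|F\|_F,\qquad
 |\ip{\widetilde W}{TT^\top}|\le3\es\fN.
 \label{eq:noise}
\end{equation}
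\end{lemma}

\begin{proof}
Let $E,E',J,J'$ be matrices with $D$ rows, denoted by $E_i,E_i',J_i,J_i'$. Then $\cH(EJ^\top,E'J'^\top)=\sum_{ij}h_{ij}\ip{E_i\otimes E_i'}{J_j\otimes J_j'}$, so
\begin{equation}
 |\cH(EJ^\top,E'J'^\top)|\le\|h\|_2
 \Bigl(\sum_i|E_i|^2|E_i'|^2\Bigr)^{1/2}\Bigl(\sum_j|J_j|^2|J_j'|^2\Bigr)^{1/2}.
 \label{eq:spectral}
\end{equation}
This gives $|\cH(UF^\top,F'U^\top)|\le\delta^2\|F\|_F\|F'\|_F$. The second part of \eqref{eq:event}, applied to each column, gives
\begin{equation}
 |\cH(UF^\top,UF'^\top)|\le\delta\|F\|_F\|F'\|_F.
 \label{eq:columns}
\end{equation}
Together these prove \eqref{eq:H1}. Inequality \eqref{eq:H2} follows from \eqref{eq:spectral} and \eqref{eq:rows}.

For \eqref{eq:H3}, put $A_1=(A^2)^{1/2}$ and factor $A=(A_1^{1/2}\operatorname{sgn}A)A_1^{1/2}$. Then \eqref{eq:spectral} bounds the left side by $\|h\|_2\sum_i(u_i^\top A_1u_i)|x_i|^2$. Now apply Cauchy--Schwarz, \eqref{eq:rows}, and $\sum_i(u_i^\top A_1u_i)^2\le\theta\sum_i|Au_i|^2=\theta a^2$.

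For \eqref{eq:H4}, Lemma~\ref{lem:rows} gives $TT^\top=(TG^{1/2})Y^\top+E$ with $E=TT_1^\top$. Since $\|TG^{1/2}\|_F=q$, \eqref{eq:spectral} yields
\[
 |\cH(UF^\top,TG^{1/2}Y^\top)|\le2\delta^2q\|F\|_F.
\]
Because $U^\top T=0$, we have $\cH(UF^\top,E)=\sum_{ij}(1+h_{ij})(UF^\top)_{ij}E_{ij}$. The weights are nonnegative, so Cauchy--Schwarz and \eqref{eq:columns} give
\[
 |\cH(UF^\top,E)|\le\sqrt2\,\|F\|_F\bigl(\|E\|_F^2+\cH(E,E)\bigr)^{1/2}
 \le\sqrt2\,\|F\|_F(3v^2+9\delta^2\fN^2)^{1/2}.
\]
The last step uses Lemma~\ref{lem:rows} and \eqref{eq:spectral}. Adding the two bounds and doubling proves \eqref{eq:H4}. Finally, \eqref{eq:noise} follows from the duality of the operator and nuclear norms, $r\le m$, and \eqref{eq:rows}.
\end{proof}

The coefficient of $v$ in \eqref{eq:H4} is not small. The weight $50$ in \eqref{eq:penalty} was chosen to absorb it.

\subsection{Perturbed block estimates and the master inequalities}

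Write $g=\|\nabla\Phi(Z)\|_F$ and $\lambda=(-\lambda_{\min}(\nabla^2\Phi(Z)))_+$.

\begin{lemma}[Master inequalities]
\label{lem:master}
If $\delta$ is small enough, then for every $Z$,
\begin{gather}
 c\fD^2-C\es^2\le\Psi(Z)\le C(\fD^2+\es^2),\label{eq:value}\\
 \fN^2\le C\bigl\{g\|T\|_F+(\delta a+\es)\fN\bigr\},\label{eq:masterN}\\
 a\le C\bigl\{\fN+\es+r^{1/6}g^{2/3}+\sqrt r\,\lambda\bigr\}.\label{eq:masterA}
\end{gather}
If $a\le\sigma_r$, then also
\begin{equation}
 a\le C\bigl\{\fN+\es+\min(g^{2/3},g/\sqrt{\sigma_r})\bigr\}.
 \label{eq:masterlocal}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Objective value.} By \eqref{eq:blocks} and Lemma~\ref{lem:sampling},
\[
 \tfrac14|\cH(\cE,\cE)|\le3qv+C\delta\fD^2,\qquad|\ip{\widetilde W}{\cE}|\le C\es\fD.
\]
Insert these bounds and \eqref{eq:penvalue} into \eqref{eq:lift}. Since $3qv\le q^2/10+45v^2/2$, we obtain \eqref{eq:value}.

\smallskip
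\emph{The block $T$.} Along the direction $T$, we have $\dot M=\cT(B)+2TT^\top$. The first two terms of \eqref{eq:lift} have derivative
\[
 \tfrac14\ip{\cE+M_-}{\dot M}=\tfrac12q^2+\tfrac12\ip{M_-}{M}.
\]
In the expansion of $\cH(\cE,\dot M)$, the term $\cH(\cT(B),TT^\top)$ has coefficient $3$. Every other term is covered by \eqref{eq:H1}--\eqref{eq:H3}. Therefore
\[
 \tfrac12|\cH(\cE,\dot M)|\le9qv+C\delta\fD\fN\le\tfrac14q^2+81v^2+C\delta\fD\fN.
\]
Together with \eqref{eq:noise} and \eqref{eq:penT}, this gives
\[
 g\|T\|_F\ge\ip{\nabla\Phi}{T}\ge\tfrac18\fN^2-C(\delta a+\delta\fN+\es)\fN,
\]
which proves \eqref{eq:masterN}.

\smallskip
\emph{Reduction to the signal block.} The remaining claims are trivial unless $a>\fN$, so assume this. Put
\[
 \varphi(S)=\tfrac18\|SS^\top-\Lambda\|_F^2,\qquad e=\delta a+\fN+\es.
\]
Let $V=U\Delta$, where
\begin{equation}
 \|\Delta\Delta^\top\|_F\le2a,\qquad\|\Delta S^\top+S\Delta^\top\|_F\le3a.
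 \label{eq:admissible}
\end{equation}
We claim that
\begin{equation}
 |\ip{\nabla\Phi}{V}-\ip{\nabla\varphi}{\Delta}|\le Cea,\qquad
 \nabla^2\Phi[V,V]\le\nabla^2\varphi[\Delta,\Delta]+Cea.
 \label{eq:reduction}
\end{equation}
Along $V$, both $T$ and $\ip{M_-}{M}$ are constant. So the first two terms of \eqref{eq:lift} equal $\varphi(S)+\frac14\|TS^\top\|_F^2$ up to a constant. The matrix $F=T\Delta^\top$ satisfies
\[
 \|F\|_F^2=\ip{T^\top T}{\Delta^\top\Delta}\le2\fN a.
\]
Hence the derivatives $\frac12\ip BF$ and $\frac12\|F\|_F^2$ of $\frac14\|TS^\top\|_F^2$ are $O(\fN a)$. Next,
\[
 \dot M=U(\Delta S^\top+S\Delta^\top)U^\top+\cT(F),\qquad\ddot M=2U\Delta\Delta^\top U^\top.
\]
Both matrices have the form $\cT(F')$ with $\|F'\|_F\le Ca$. By \eqref{eq:H1}, \eqref{eq:H4} and \eqref{eq:noise}, the first two derivatives of the sampling and noise terms in \eqref{eq:lift} are $O(ea)$. By \eqref{eq:penV}, the penalty contributes at most $C\fN a$. This proves \eqref{eq:reduction}.

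\smallskip
\emph{Second-order bound.} We use the direction of \cite{ge2017}. Let $\Lambda^{1/2}S=O_1\Sigma_1O_2^\top$ be a singular value decomposition with $O_1\in\R^{r\times r}$ and $O_2\in\R^{k\times r}$. Set $S_\star=\Lambda^{1/2}O_1O_2^\top$, so that $S_\star S_\star^\top=\Lambda$ and $S^\top S_\star$ is symmetric and PSD. Take $\Delta=S-S_\star$ and $\bar S=S+S_\star$. Then
\[
 \Delta S^\top+S\Delta^\top=A+\Delta\Delta^\top,\qquad
 A=\tfrac12(\Delta\bar S^\top+\bar S\Delta^\top).
\]
Since $\Delta^\top\bar S$ is symmetric and $\bar S^\top\bar S\succeq\Delta^\top\Delta$,
\[
 a^2=\tfrac12\ip{\Delta^\top\Delta}{\bar S^\top\bar S}+\tfrac12\|\Delta^\top\bar S\|_F^2
 \ge\tfrac12\|\Delta\Delta^\top\|_F^2.
\]
Thus \eqref{eq:admissible} holds, and $\|V\|_F^2=\tr(\Delta\Delta^\top)\le\sqrt{2r}\,a$. Direct differentiation gives
\begin{align*}
 \nabla^2\varphi[\Delta,\Delta]-4\ip{\nabla\varphi}{\Delta}
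 &=\tfrac14\|A+\Delta\Delta^\top\|_F^2+\tfrac12\ip A{\Delta\Delta^\top}-\ip A{A+\Delta\Delta^\top}\\
 &=\tfrac14\|\Delta\Delta^\top\|_F^2-\tfrac34a^2\le-\tfrac14a^2.
\end{align*}
By \eqref{eq:reduction}, it follows that
\[
 \tfrac14a^2\le Cea+\sqrt{2r}\,\lambda a+4(2r)^{1/4}g\sqrt a.
\]
Absorbing the term $C\delta a^2$ proves \eqref{eq:masterA}.

\smallskip
\emph{First-order bound.} If $a\le\sigma_r$, then $SS^\top\succeq\sigma_rI$. Take $\Delta=\frac12A(SS^\top)^{-1}S$. Then $\Delta S^\top+S\Delta^\top=A$ and $\|\Delta\|_F\le a/\sqrt{\sigma_r}\le\sqrt a$. So \eqref{eq:admissible} holds and $\ip{\nabla\varphi}{\Delta}=a^2/4$. Now \eqref{eq:reduction} gives $a^2/4\le Cea+g\|\Delta\|_F$. The two bounds on $\|\Delta\|_F$ prove \eqref{eq:masterlocal}.
\end{proof}

\section{Proofs of the main theorems}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
By \eqref{eq:rows}, $\|T\|_F\le2m^{1/4}\fN^{1/2}$. Hence \eqref{eq:masterN} implies
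\begin{equation}
 \fN\le C(m^{1/6}g^{2/3}+\delta a+\es).
 \label{eq:Nfinal}
\end{equation}
Substitute this into \eqref{eq:masterA}. We now fix $\delta$ so small that the term $C\delta a$ can be absorbed, both here and in the two similar substitutions below. Then we choose $C_0\ge14400$ according to Lemma~\ref{lem:event}. Since $r\le m$, we obtain
\[
 \fD\le C(m^{1/6}g^{2/3}+\sqrt r\,\lambda+\es).
\]
With \eqref{eq:product}, this is \eqref{eq:errorbound}. The event \eqref{eq:event} involves neither $k$ nor the noise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
By \eqref{eq:value}, every $Z\in\mathcal S$ satisfies $\|Z\|_2^2\le2\sigma_1+2\fD\le C_1\Xi$. On the larger convex set $\mathcal B=\{Z:\|Z\|_2^2\le4C_1\Xi\}$, Appendix~\ref{app:smooth} gives
\begin{equation}
 \|\nabla^2\Phi\|\le C_2D\Xi,\qquad\|\nabla^3\Phi\|\le C_2D^4\sqrt\Xi.
 \label{eq:smooth}
\end{equation}
Take $c_0\le1/(2C_2)$, and let $Z_t\in\mathcal S$. As long as the segment from $Z_t$ to $Z_{t+1}$ stays in $\mathcal B$, Taylor's formula gives $\Psi\le\Psi(Z_t)$ on it. The segment therefore cannot reach the boundary of $\mathcal B$. Thus $\mathcal S$ is invariant, and
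\begin{equation}
 \Psi(Z_{t+1})\le\Psi(Z_t)-\tfrac\eta2\|\nabla\Phi(Z_t)\|_F^2.
 \label{eq:descent}
\end{equation}

Each integral in \eqref{eq:penalty} is the area of a planar set that depends semialgebraically on $Z$. Such areas are definable in the o-minimal structure $\R_{\rm an,exp}$ \cite{comte}, so $\Phi$ has the Kurdyka--{\L}ojasiewicz property \cite{kurdyka}. For such a function, a bounded gradient descent sequence satisfying \eqref{eq:smooth} and \eqref{eq:descent} converges to a critical point \cite[Theorem~2.9]{attouch}.

Strict saddles are excluded by the argument of \cite{lee,panageas}. Since $\eta\|\nabla^2\Phi\|\le1/2$, the iteration map is a local diffeomorphism on $\mathcal S$. Consider a critical point with a negative Hessian eigenvalue. By the center-stable manifold theorem, it has a neighborhood in which the points whose whole orbit stays in that neighborhood form a null set. Countably many such neighborhoods cover all these critical points, and preimages of null sets under a local diffeomorphism are null. So for almost every $Z_0$ the limit is a second-order critical point, where $\fD\le C\es$. This proves (i).

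At such a limit, \eqref{eq:value} gives $\Psi\le C\es^2$. Under the hypothesis of (ii), this is at most $Cc_0^2\sigma_r^2<c_0\sigma_r^2$ for small $c_0$. Hence $t_0$ exists. Write $\psi_t=\Psi(Z_{t_0+t})$, which is nonincreasing. For small $c_0$, \eqref{eq:value} shows that $a\le\sigma_r$ at all these iterates. Substituting \eqref{eq:Nfinal} into \eqref{eq:masterlocal} gives $\fD\le C(m^{1/6}g^{2/3}+\es)$ there, and so
\[
 \psi_t\le C_3\bigl(m^{1/3}\|\nabla\Phi(Z_{t_0+t})\|_F^{4/3}+\es^2\bigr).
\]
As long as $\psi_{t+1}>2C_3\es^2$, \eqref{eq:descent} therefore implies
\[
 \psi_{t+1}\le\psi_t-\frac{c\eta}{\sqrt m}\psi_t^{3/2},
 \qquad\text{and hence}\qquad
 \psi_{t+1}^{-1/2}\ge\psi_t^{-1/2}+\frac{c\eta}{2\sqrt m}.
\]
Summing gives $\psi_t\le C\max\{(\eta t/\sqrt m+1/\sigma_r)^{-2},\es^2\}$ for all $t$. Now \eqref{eq:value} and \eqref{eq:product} prove \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matched}]
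If $k=r$ and $a\le\sigma_r$, then $S$ is invertible and $\|T\|_F=\|BS^{-\top}\|_F\le\fN/\sqrt{\sigma_r}$. So \eqref{eq:masterN} and \eqref{eq:masterlocal} give $\fD\le C(g/\sqrt{\sigma_r}+\es)$. By \eqref{eq:value} and \eqref{eq:descent}, $\psi_{t+1}\le(1-c\eta\sigma_r)\psi_t$ whenever $\psi_t\ge C\es^2$. The claim follows from \eqref{eq:value} and \eqref{eq:product}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Put $g_0=\zeta^{3/2}D^{-1/4}$, $\lambda_0=\zeta D^{-1/2}$, $\rho=C_2D^4\sqrt\Xi$ and $\eta=c_0/(D\Xi)$. If $g>g_0$, take a gradient step. It lowers $\Psi$ by at least $\eta g_0^2/2$. Otherwise, if $\lambda>\lambda_0$, move a distance $\lambda_0/\rho$ along a unit least eigenvector $V$ of the Hessian, signed so that $\ip{\nabla\Phi}{V}\le0$. By \eqref{eq:smooth}, Taylor's formula and the segment argument above, this step stays in $\mathcal S$ and lowers $\Psi$ by at least $\lambda_0^3/(3\rho^2)$.

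On $\mathcal S$ we have $-C\Xi^2\le\Psi<\Xi^2$. So within $CD^{10}(\Xi/\zeta)^3$ steps we reach a point with $g\le g_0$ and $\lambda\le\lambda_0$. Since $r\le m\le D$, \eqref{eq:errorbound} gives the claim.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

With balancing and a ridge leverage penalty, factorized matrix completion needs neither the exact rank nor a bounded condition number. Under the sampling condition \eqref{eq:samples}, with high probability all second-order critical points are accurate, and they are exact without noise. Gradient descent with a small step size finds one from almost every initialization. Three questions remain open: whether the sample size can be made nearly linear in $\mu r$, whether plain gradient descent leaves the saddle points in polynomial time, and whether a related objective gives a geometric rate for $k>r$.

\appendix
\section{Smoothness bounds}
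\label{app:smooth}

Fix a direction $V$ with $\|V\|_F=1$. We have
\[
 \|sK_s\|_2\le1,\qquad
 \|K_s^{1/2}\dot MK_s^{1/2}\|_F\le2s^{-1/2},\qquad
 \|K_s^{1/2}\ddot MK_s^{1/2}\|_F\le2s^{-1}.
\]
Repeated differentiation of \eqref{eq:ridge} shows that the $j$-th derivative of $\ell_i(s)$ along $V$ is at most $Cs^{-j/2}$ in absolute value, for $j\le3$. If $\theta\ge1$, then $\cR\equiv0$. Otherwise the $j$-th derivative of $s\chi(\ell_i/\theta)$ is bounded by $C\theta^{-j}s^{1-j/2}$, and it vanishes for $s>\|Z\|_2^2/\theta$. These bounds are integrable. By dominated convergence, $\cR\in C^3$ and differentiation under the integral sign is valid.

Now assume \eqref{eq:samples} and \eqref{eq:event}. Then $1/D\le\theta\le1$, $1/p\le D$ and $\|h\|_2\le D$. The case $j=3$ gives
\[
 \|\nabla^3\cR\|\le CD\theta^{-5/2}\|Z\|_2\le CD^4\|Z\|_2.
\]
For the Hessian we use \eqref{eq:ellder}. Since $\sum_i\nu_i\le1$ and $s^2\tr(K_s\dot MK_s\dot MK_s)\le4$, we have $\sum_{i\in I_s}s(\dot\ell_i^2/\theta+|\ddot\ell_i|)\le C$. Integrating over $0<s\le\|Z\|_2^2/\theta$ yields $\|\nabla^2\cR\|\le CD\|Z\|_2^2$.

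The other terms of \eqref{eq:lift} have second derivative
\[
 \tfrac14\|\dot M\|_F^2+\tfrac12\cH(\dot M,\dot M)
 +\tfrac12\ip{\cE+M_--2\widetilde W}{VV^\top}+\cH(\cE,VV^\top),
\]
and third derivative $\frac34\ip{\dot M}{\ddot M}+\frac32\cH(\dot M,\ddot M)$. Here $\|\dot M\|_F\le2\|Z\|_2$, $\|\ddot M\|_F\le2$ and $|h_{ij}|\le D$. Also, \eqref{eq:spectral} gives $|\cH(\cE,VV^\top)|\le D(\|Z\|_2^2+2\sigma_1)$. Altogether,
\[
 \|\nabla^2\Phi\|\le CD(\|Z\|_2^2+\sigma_1+\es),\qquad
 \|\nabla^3\Phi\|\le CD^4\|Z\|_2,
\]
which proves \eqref{eq:smooth}.

\end{document}
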